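\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat F_n}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-free normal approximation of the median heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

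\begin{document}
\maketitle

\begin{abstract}
The median heuristic sets the bandwidth of a radial kernel from the median $H_n$ of the squared pairwise distances in the data. Garreau, Jitkrittum and Kanagawa proved that $H_n$ is asymptotically normal in the two-sample problem when the dimension, the distributions and the sample proportions are fixed. We first turn this result into a Berry--Esseen bound for arbitrary independent observations. Like the classical bounds, it deteriorates when the underlying $U$-statistic is nearly degenerate, which can happen in high dimension. Our main result removes this obstruction for log-concave data. For every log-concave distribution in every dimension, the law of $H_n$ is normal on the probability scale up to an error $C/\sqrt n$ with $C$ universal, and this rate is optimal. We also find the exact order of the fluctuations of $H_n$ and show that $H_n$ itself is asymptotically normal, uniformly in the distribution and the dimension. The same holds for two comparable log-concave samples that are close in total variation or have large effective rank.
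\end{abstract}

\section{Introduction}

Many kernel methods use a kernel of the form $k(x,y)=f(|x-y|/\nu)$ on $\R^d$, and their performance depends on the bandwidth~$\nu$. A common default, in particular for the kernel two-sample test \citep{Gre}, is the \emph{median heuristic}. It takes $\nu^2$ proportional to the median $H_n$ of the squared distances between the $n$ pooled observations.

The bandwidth is then random, and one would like to know its law. \citet{Red} studied its order of magnitude in high dimension. \citet[Prop.~3.2]{GJK} proved that $\sqrt n(H_n-m)$ has a normal limit, where $m$ is the median of a mixture of distance distributions. Their result has no rate, and it keeps the dimension and the distributions fixed. The theory of $U$-quantiles also works with a fixed distribution \citep{Arc,May,Wen,Fer}.

In applications the dimension may well exceed the sample size, and this changes the problem. The usual argument replaces the empirical distribution function of the distances by its linear Hoeffding projection. For points uniform in a Euclidean ball, the projection has variance of order $1/(nd)$ and the remainder has variance of order $1/n^2$. Thus the remainder dominates when $d\gg n$. When the remainder dominates, the limit need not be normal.

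The aim of this article is a normal approximation that holds whatever the relation between $n$ and~$d$. Suppose that the observations share a log-concave law with covariance $\Sigma$, and let $F$ be the distribution function of $|X_1-X_2|^2$. We show that $F(H_n)$ is within Kolmogorov distance $C/\sqrt n$ of a normal law, with $C$ universal. We also show that $H_n$ is uniformly asymptotically normal, with asymptotic variance of order
\[
\frac{\Var|X_1-\E X_1|^2}{n}+\frac{\tr\Sigma^2}{n^2}\,.
\]
We assume nothing about the dimension, the covariance, the smoothness of $F$ or the size of the projection. The result extends to two different distributions.

Section~\ref{sec:setting} describes the setting. Section~\ref{sec:main} gives a bound for the empirical distribution function, then a quantitative form of the theorem of \citet{GJK}, and then our main result, Theorem~\ref{th:main}. Section~\ref{sec:ex} tests the rate and the hypotheses on examples. The main text contains sketches, and the Appendix contains full proofs.

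\section{Setting}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\sd$ for the standard deviation and $\Phi$ for the standard normal distribution function. A prime on a random variable denotes an independent copy. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. These constants are universal, except under Assumption~\ref{as:lc}, where they may depend on $\eps$ and on nothing else.

\subsection{Median heuristic}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$, with $n\ge3$. Set $h_t(x,y)=\one_{|x-y|^2\le t}$ and
\[
\hF(t)=\binom n2^{-1}\sum_{i<j}h_t(X_i,X_j),\qquad H_n=\inf\{t:\hF(t)\ge1/2\}.
\]
The corresponding population quantities are
\[
F_n(t)=\E\hF(t),\qquad m_n=\inf\{t:F_n(t)\ge1/2\},\qquad \sigma_n(t)^2=n\Var\hF(t).
\]

\subsection{The two-sample problem}

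\begin{assumption}[\textbf{Split sample}]\label{as:split}
The first $\alpha n$ observations have law $P$ and the others have law~$Q$, where $\alpha\in[1/2,1]$ and $\alpha n$ is an integer.
\end{assumption}

The restriction $\alpha\ge1/2$ only names the larger sample. All of $d$, $\alpha$, $P$ and $Q$ may depend on~$n$. Let $X\sim P$ and $Y\sim Q$ be independent. Let $F_{XX}$, $F_{XY}$, $F_{YY}$ be the distribution functions of $|X-X'|^2$, $|X-Y|^2$, $|Y-Y'|^2$. Then $F_n$ is a mixture of these three functions, and it is uniformly within $C/n$ of the target
\[
F=\alpha^2F_{XX}+2\alpha(1-\alpha)F_{XY}+(1-\alpha)^2F_{YY}.
\]
The next assumption is needed only for Theorem~\ref{th:main}.

\begin{assumption}[\textbf{Comparable log-concave samples}]\label{as:lc}
$P$ and $Q$ have log-concave densities, and for some $\eps\in(0,1/2)$:
\begin{itemize}
\item[(i)] $\eps\,\E p(X)^2\le\E p(Y)^2\le\eps^{-1}\E p(X)^2$ for every $p$ in the span of $|x|^2$ and the affine functions;
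\item[(ii)] $F_{XX}(m_n)$, $F_{XY}(m_n)$ and $F_{YY}(m_n)$ lie in $[\eps,1-\eps]$.
\end{itemize}
\end{assumption}

For log-concave laws with $\TV(P,Q)=\sup_A|P(A)-Q(A)|\le1/10$, both conditions hold with a universal $\eps$ (Appendix~\ref{app:facts}). They can also hold for nearly singular laws (Section~\ref{sec:ex}).

\section{Main results}\label{sec:main}

\subsection{Normal approximation of the empirical distribution function}

We measure the influence of one observation by
\[
\kappa_n(t)=\max_{i\ne j}\ \sup_{|\phi|\le1}\ \bigl\|\E[\phi(X_j)h_t(X_i,X_j)\mid X_i]-\E[\phi(X_j)h_t(X_i,X_j)]\bigr\|_4\le2 .
\]

\begin{proposition}[\textbf{Berry--Esseen bound for $\hF$}]\label{pr:ecdf}
For independent observations and any $t$ with $\sigma_n(t)>0$,
\[
\sup_x\left|\PP\left(\frac{\sqrt n\,(\hF(t)-F_n(t))}{\sigma_n(t)}\le x\right)-\Phi(x)\right|\le\frac{C}{\sqrt n}\cdot\frac{\kappa_n(t)^2+1/n}{\sigma_n(t)^2}\,.
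\]
\end{proposition}

\begin{proof}[Proof (sketch)]
We apply an exchangeable pair inequality of \citet{Zha} to both Hoeffding components together. Duality and interpolation reduce all error terms to $\kappa_n(t)$. See Appendix~\ref{app:ecdf}.
\end{proof}

Two remarks place this bound among earlier ones.
\begin{itemize}
\item Bounds that treat the quadratic component as a remainder, such as those of \citet{CS} and \citet[Th.~2.1]{Zha}, require the linear component to dominate. \citet{Dob} treats the completely degenerate case.
\item Bounds for general Hoeffding decompositions are given by \citet{PS}. Prop.~\ref{pr:ecdf} is of this kind. Its form is chosen so that the geometry of the data enters through a single ratio.
\end{itemize}

\subsection{A Berry--Esseen bound for the squared sample median}

\begin{proposition}[\textbf{Arbitrary independent observations}]\label{pr:gen}
For any $m$ with $\sigma_n(m)>0$,
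\[
\sup_t\left|\PP(H_n\le t)-\Phi\left(\frac{\sqrt n\,(F_n(t)-1/2)}{\sigma_n(m)}\right)\right|\le C\,\frac{n^{-1/2}+|F_n(m)-1/2|}{\sigma_n(m)^2}\,.
\]
\end{proposition}

\begin{corollary}[\textbf{Split sample}]\label{co:split}
Under Assumption~\ref{as:split}, suppose that $F(m)=1/2$. Set $g(x)=\alpha\E h_m(x,X)+(1-\alpha)\E h_m(x,Y)$ and
\begin{equation}\label{eq:sigma}
\sigma^2=4\alpha\Var g(X)+4(1-\alpha)\Var g(Y).
\end{equation}
\begin{itemize}
\item[(a)] If $\sigma>0$, then $\sup_t|\PP(H_n\le t)-\Phi(\sqrt n(F(t)-1/2)/\sigma)|\le C/(\sigma^2\sqrt n)$.
\item[(b)] Suppose also that $F'(m)>0$ and $|F(t)-1/2-F'(m)(t-m)|\le LF'(m)^2(t-m)^2$ for all~$t$. Then $\sqrt nF'(m)(H_n-m)/\sigma$ is within Kolmogorov distance $C(\sigma^{-2}+L)/\sqrt n$ of $\mathcal N(0,1)$.
\item[(c)] If $P$ and $Q$ have square-integrable densities, then $F'(m)>0$ implies $\sigma>0$.
\end{itemize}
\end{corollary}

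\begin{itemize}
\item For fixed $P$, $Q$, $\alpha$ and $F'(m)>0$, taking $t=m+x/\sqrt n$ in (a) gives the limit $\mathcal N(0,\sigma^2/F'(m)^2)$ of \citet{GJK}. The variance displayed in their Prop.~3.1 omits the factors $4\alpha$ and $4(1-\alpha)$ of Eq.~\eqref{eq:sigma}. These factors can be read from the last display of their proof.
\item The passage from $\hF$ to its inverse is the classical one of \citet{Ser}. \citet{May} used it for the median interpoint distance of an i.i.d.\ sample. The proofs are in Appendix~\ref{app:gen}.
\end{itemize}

\subsection{Dimension-free normality of the squared sample median}

The preceding bounds say nothing once $\sigma^2\le n^{-1/2}$. Our main result has no such restriction. Let $\Sigma$ be the covariance matrix of $X$, and set $v=\Var|X-\E X|^2$ and $\sigma_n=\sigma_n(m_n)$.

\begin{theorem}[\textbf{Dimension-free normality of $H_n$}]\label{th:main}
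For every $\eps$ there are $c_*>0$, $C$ and a sequence $r_n\to0$, depending only on $\eps$, with the following property. Suppose that Assumptions~\ref{as:split} and~\ref{as:lc} hold and that
\begin{equation}\label{eq:alt}
\min\left\{\TV(P,Q),\ \frac{\|\Sigma\|_{\mathrm{op}}^2}{\tr\Sigma^2}\right\}\le c_*\,.
\end{equation}
Then, for all $n\ge3$ and $d\ge1$,
\begin{equation}\label{eq:main}
\sup_t\left|\PP(H_n\le t)-\Phi\left(\frac{\sqrt n\,(F_n(t)-1/2)}{\sigma_n}\right)\right|\le\frac C{\sqrt n}\,.
\end{equation}
Moreover $F_n$ has a positive derivative at $m_n$, the scale $\tau_n=\sigma_n/(\sqrt nF_n'(m_n))$ satisfies
\begin{equation}\label{eq:order}
\sigma_n^2\asymp\frac v{v+\tr\Sigma^2}+\frac1n\,,\qquad \tau_n^2\asymp\frac vn+\frac{\tr\Sigma^2}{n^2}\,,
\end{equation}
and
\begin{equation}\label{eq:clt}
\sup_x\left|\PP\left(\frac{H_n-m_n}{\tau_n}\le x\right)-\Phi(x)\right|\le r_n\,.
\end{equation}
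In particular, there is a universal $c_0>0$ such that \eqref{eq:main}--\eqref{eq:clt} hold with universal constants for all log-concave densities with $\TV(P,Q)\le c_0$, and so whenever $P=Q$.
\end{theorem}

We comment on the statement before sketching the proof.
\begin{itemize}
\item The theorem covers the cases where the linear Hoeffding component dominates, where the quadratic one dominates, and everything in between. We know of no earlier normal approximation for a quantile of pairwise distances that is uniform across these cases. \citet{Liu} gives a dimension-free normal approximation for a bilinear form in two independent log-concave vectors. That result concerns one pair of points and is not used here.
\item Under the null hypothesis $P=Q$, log-concavity is the only assumption. Under the alternative, Eq.~\eqref{eq:alt} holds as soon as the effective rank $\tr\Sigma^2/\|\Sigma\|_{\mathrm{op}}^2$ exceeds a constant.
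\item The rate in Eq.~\eqref{eq:main} is optimal. Eq.~\eqref{eq:clt} also involves linearizing $F_n$, and for this step we obtain uniform convergence but no explicit rate.
\end{itemize}

\begin{proof}[Proof (sketch)]
Set $\omega^2=v/(v+\tr\Sigma^2)$. We show that $\kappa_n\le C\omega$ near the median, using an isoperimetric inequality of \citet{Bob}. The main step is a matching lower bound: the linear projection has standard deviation at least $c\omega$. To prove it, we take two points that are extreme in opposite senses along the leading principal axis. We show that the ball centered at their midpoint has noticeably more mass than the balls centered at the points. By the Brunn--Minkowski inequality, such midpoints have probability bounded below. This use of midpoints is in the spirit of \citet{ABV}. The ratio in Prop.~\ref{pr:ecdf} is therefore bounded. Finally, we prove that $F_n$ is differentiable at the median, uniformly in the distributions. See Appendix~\ref{app:main}.
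\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Gaussian and uniform data.}
If $P=Q=\mathcal N(\mu,\Sigma)$, then $v=2\tr\Sigma^2$ and $\tau_n^2\asymp\tr\Sigma^2/n$. If $P=Q$ is uniform on the ball of radius $\sqrt{d+2}$, then $\Sigma=I_d$ and $v=4d/(d+4)$. Hence $\sigma_n^2\asymp1/d+1/n$ and $\tau_n^2\asymp1/n+d/n^2$. Here Prop.~\ref{pr:gen} is uninformative for $d\ge\sqrt n$, while Eq.~\eqref{eq:main} holds for every~$d$.

\paragraph{Two different distributions.}
Let $P=\mathcal N(0,I_d)$. Let $Q$ be uniform on $[-\sqrt3,\sqrt3]^d$, or let $Q=\mathcal N(\mu,(1+s/\sqrt d)I_d)$ with $|\mu|$ and $|s|$ bounded. The functions $1,x_1,\dots,x_d,(|x|^2-d)/\sqrt{2d}$ are orthonormal under~$P$. For large $d$, their Gram matrix under $Q$ is bounded above and below, which gives Assumption~\ref{as:lc}(i). Part~(ii) follows from the central limit theorem in~$d$. So Theorem~\ref{th:main} applies for all large $d$, with constants free of $n$, $d$ and~$\alpha$. In the first case, $\TV(P,Q)\to1$.

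\paragraph{Optimality of the rate.}
Consider an i.i.d.\ $U$-statistic with bounded kernel $h$ whose centered projection $g_0(X)$ is non-lattice. Its standardized distribution function is $\Phi(x)-\gamma(x^2-1)\Phi'(x)/(6\sqrt n)+o(n^{-1/2})$, uniformly in $x$, where
\[
\gamma\,\|g_0(X)\|_2^3=\E g_0(X)^3+3\,\E[g_0(X)g_0(X')h(X,X')]
\]
\citep{BGZ}. Take $P=Q$ standard exponential, so that $m=(\log2)^2$. With $u=e^{-x}$ we have $g_0(x)=\min(3u-1,1-u)/2$. The two expectations are $-1/128$ and $7/768$, so $\gamma\ne0$. Therefore $|\PP(H_n\le m)-1/2|\ge c/\sqrt n$ for large~$n$.

\paragraph{Role of the assumptions.}
Log-concavity cannot be dropped. If $P=Q$ is uniform on a circle, every $h_t$ is degenerate. Then $n(\hF(m)-1/2)$ tends to a weighted sum of centered chi-squared variables. The process $n(\hF-F)$ changes by $o_{\PP}(1)$ when $F$ changes by $O(1/n)$. Thus $n(F(H_n)-1/2)$ has a non-normal limit.

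Comparability cannot be dropped either. Let $\alpha=1/2$, let $P$ be uniform on the centered ball of radius $n^{-2}$, and let $Q$ be the law of $X+We_1$, with $W$ uniform on $[3,4]$ and independent of~$X$. Then $\sqrt{H_n}$ is the $\lceil n/4\rceil$-th smallest distance between the two samples. It lies within $2n^{-2}$ of the smallest of the $n/2$ copies of~$W$. The limit is therefore exponential, in any dimension.

\section{Conclusion and future directions}

For a log-concave sample, the median heuristic is approximately normal as soon as $n$ is large, whatever the dimension. Two moments of the distribution determine the order of its fluctuations.

Two questions remain. We do not know whether $r_n$ in Eq.~\eqref{eq:clt} can be taken of order $n^{-1/2}$. We also do not know whether Eq.~\eqref{eq:alt} is needed. It is used only to exclude a cancellation between the contributions of the two samples to the linear projection.

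\appendix
\section*{Appendix}

Appendix~\ref{app:facts} recalls the facts on log-concave laws that we use and fixes notation. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:main}. The four lemmas behind Theorem~\ref{th:main} are in Appendix~\ref{app:lemmas}.

\section{Log-concave preliminaries}\label{app:facts}

\paragraph{Known facts.}
Let $Z$ have a log-concave density. The constants in this list are universal.
\begin{itemize}
\item[(F1)] Integrating out variables preserves log-concavity. For closed sets $A,B$ we have $\PP(Z\in\frac{A+B}2)^2\ge\PP(Z\in A)\PP(Z\in B)$. Weak limits of log-concave laws are log-concave \citep{Pre,Bor}.
\item[(F2)] For a nonzero polynomial $p$ of degree at most two, $\|p(Z)\|_4\le C\|p(Z)\|_2$ and $\PP(|p(Z)|\le\delta\|p(Z)\|_2)\le C\sqrt\delta$ \citep{CW}. So $p(Z)$ falls in an interval of length $r$ with probability at most $C\sqrt{r/\sd p(Z)}$.
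\item[(F3)] A log-concave density on $\R$ with mean $0$ and variance $1$ is at most $\min(1,Ce^{-c|x|})$ \citep[see][Section~5]{LV}. Hence $\E e^{c|\ell(Z)|}\le2$ for affine $\ell$ with $\|\ell(Z)\|_2\le1$.
\item[(F4)] For every $x$, the Cheeger constant of $Z$ is at least $c(\Var|Z-x|^2)^{-1/4}$ \citep{Bob}. Hence $\|f(Z)-\E f(Z)\|_4\le C(\sd|Z-x|^2)^{1/2}$ for $1$-Lipschitz~$f$.
\item[(F5)] Suppose that the density of $Z$ is positive and continuous on a convex body and zero outside it. If $f_1,f_2$ are continuous and $\E f_1(Z)>0=\E f_2(Z)$, then $\int f_1\,d\nu>0=\int f_2\,d\nu$ for some log-concave law $\nu$ on a segment, possibly reduced to a point. This is the localization lemma with an equality constraint \citep[Section~2]{KLS}.
\end{itemize}

By (F1), $M(s)=\E[W(Z)\one_{D(Z)\le s}]$ is nondecreasing and log-concave when $W$ is log-concave and $D$ is convex. For any nondecreasing log-concave $M\le A$, comparing chords of $\log M$ gives
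\begin{align}
M(t')-M(t)&\le A\log\Bigl(\frac A{M(s)}\Bigr)\frac{t'-t}{t-s}&&(s<t<t',\ M(s)>0),\label{eq:up}\\
M(t+r)-M(t)&\ge\frac rR\,M(t)\log\frac{M(t+R)}{M(t)}&&(0<r\le R,\ M(t)>0).\label{eq:low}
\end{align}

Suppose that $P$ and $Q$ are log-concave with $\TV(P,Q)\le1/10$. By (F2), the set $\{|p|\ge c\|p(X)\|_2\}$ has $P$-measure at least $1/2$, hence $Q$-measure at least $2/5$. With the symmetric statement, this gives Assumption~\ref{as:lc}(i). The three distance distribution functions differ by at most $1/5$, which gives (ii).

\paragraph{Notation under Assumption~\ref{as:lc}.}
Theorem~\ref{th:main} is invariant under translations and dilations, so we take $\E X=0$ and $v+\tr\Sigma^2=1$. Set
\[
m=m_n,\qquad\omega=\sqrt v\le1,\qquad\lambda=\|\Sigma\|_{\mathrm{op}}\le1,\qquad\beta=\inf_x\sd|X-x|^2\le\omega.
\]
Let $U,V$ be independent, each with law $P$ or $Q$. Statements about $(U,V)$ apply to all four choices. Write
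\[
g_t(x)=\PP(|x-V|^2\le t),\qquad G(t)=\E g_t(U),\qquad\Delta(x)=\sd|x-V|^2 .
\]
The function $(x,t)\mapsto g_t(x)$ is continuous, and it is log-concave by (F1).

When $U,V\sim P$, we have $\Var|U-V|^2=2v+4\tr\Sigma^2$ and $\E\Delta(U)^2=v+4\tr\Sigma^2$. Assumption~\ref{as:lc}(i) compares variances as well as second moments, and it can be applied in each variable in turn. With (F2), it gives
\begin{equation}\label{eq:mom}
\begin{gathered}
\Var|U-V|^2\asymp\E\Delta(U)^2\asymp1,\qquad\|\langle u,V\rangle\|_2\le C\sqrt\lambda\,|u|,\\
c\omega\le\sd|V|^2\le\bigl\||V|^2-\E|X|^2\bigr\|_4\le C\omega,\qquad\inf_x\Delta(x)\asymp\beta .
\end{gathered}
\end{equation}
By (F4), applied also to linear functions,
\begin{equation}\label{eq:lip}
\|f(U)-\E f(U)\|_4\le C\sqrt\beta\quad\text{for $1$-Lipschitz $f$},\qquad\lambda\le C\beta .
\end{equation}

By (F2), we can fix $a\in(0,\eps/4]$, depending only on $\eps$, such that $\eps/2\le G\le1-\eps/2$ on $[m-2a,m+2a]$. Let $I=[m-a,m+a]$. For distinct $t,t'\in I$,
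\begin{equation}\label{eq:slope}
c\le\frac{G(t')-G(t)}{t'-t}\le C,\qquad\PP(g_{t-a}(U)\ge a)\ge a .
\end{equation}
The slope bounds follow from Eqs.~\eqref{eq:up} and~\eqref{eq:low}, with $R$ chosen by Chebyshev's inequality so that $G(t+R)\ge1-\eps/4$. The last bound follows from $G(t-a)\ge2a$.

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Prop.~\ref{pr:ecdf}}\label{app:ecdf}

Write $\kappa=\kappa_n(t)$ and $b^2=\kappa^2+1/n$. The Hoeffding decomposition is
\begin{equation}\label{eq:hoef}
S:=\binom n2\bigl(\hF(t)-F_n(t)\bigr)=\sum_iL_i(X_i)+\sum_{i<j}w_{ij}(X_i,X_j).
\end{equation}
Here $L_i(x)=\sum_{j\ne i}\{\E h_t(x,X_j)-\E h_t(X_i,X_j)\}$, so $\|L_i(X_i)\|_4\le n\kappa$. The kernel $w_{ij}(x,y)=w_{ji}(y,x)$ is centered in each variable and bounded by~$2$. Since $s^2:=\Var S\asymp n^3\sigma_n(t)^2$, we must bound the Kolmogorov distance by $Cn^{5/2}b^2/s^2$.

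\paragraph{Step 1: An operator bound.}
Let $(K_{ij}\phi)(x)=\E[w_{ij}(x,X_j)\phi(X_j)]$. This is the centered version of $x\mapsto\E[h_t(x,X_j)(\phi(X_j)-\E\phi(X_j))]$, so $\|K_{ij}\|_{L^\infty\to L^4}\le2\kappa$. The adjoint of $K_{ij}$ is $K_{ji}$, so $\|K_{ij}\|_{L^{4/3}\to L^1}\le2\kappa$. Riesz--Thorin interpolation with parameter $1/3$ gives
\begin{equation}\label{eq:op}
\|K_{ij}\|_{L^4\to L^2}\le C\kappa .
\end{equation}

\paragraph{Step 2: An exchangeable pair.}
We use the following case of \citet[Th.~4.1]{Zha}. Let $(\xi,\tilde\xi)$ be exchangeable, let $W=\varphi(\xi)$ have mean $0$ and variance $1$, and let $\Delta=W-\varphi(\tilde\xi)$. Let $D$ be an antisymmetric function of $(\xi,\tilde\xi)$ with $\E[D\mid\xi]=W/n$. Then
\[
\sup_x|\PP(W\le x)-\Phi(x)|\le\E\bigl|1-\tfrac n2\E[D\Delta\mid W]\bigr|+n\,\E\bigl|\E[|D|\Delta\mid W]\bigr| .
\]
Put $Z_i=(X_i,X_i')$ and
\begin{gather*}
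a_i=L_i(X_i)-L_i(X_i'),\qquad u_{ij}=w_{ij}(X_i,X_j)-w_{ij}(X_i',X_j),\qquad R_i=\sum_{j\ne i}u_{ij},\\
\Delta_i=a_i+R_i,\qquad D_i=a_i+R_i/2 .
\end{gather*}
Replacing $X_i$ by $X_i'$ turns $S$ into $S-\Delta_i$, and $\sum_i\E[D_i\mid X_1,\dots,X_n]=S$. Let $T=\sum_iD_i\Delta_i$ and $\psi_i=|D_i|\Delta_i$. By antisymmetry, $\E T=2s^2$. We resample a uniformly chosen index and apply Jensen's inequality. The Kolmogorov distance is then at most
\[
Cs^{-2}\Bigl(\sd T+\Bigl\|\sum_i\psi_i\Bigr\|_2\Bigr).
\]
Given $Z_i$, the variable $R_i$ is a sum of independent, centered, bounded terms. Hence $\|R_i\|_4\le C\sqrt n$ and $\|D_i\|_4+\|\Delta_i\|_4\le Cnb$.

\paragraph{Step 3: The sum of the $\psi_i$.}
Let $\E_j$ denote integration over $Z_j$. By antisymmetry $\E_i\psi_i=0$. So for $i\ne j$,
\[
\E[\psi_i\psi_j]=\E[(\psi_i-\E_j\psi_i)(\psi_j-\E_i\psi_j)] .
\]
Changing $Z_j$ changes $D_i$ and $\Delta_i$ by bounded amounts, so $\|\psi_i-\E_j\psi_i\|_2\le Cnb$. Therefore $\|\sum_i\psi_i\|_2^2\le C(n^5b^4+n^4b^2)\le Cn^5b^4$.

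\paragraph{Step 4: The variance of $T$.}
Obtain $T_j$ from $T$ by deleting the $j$-th term and deleting $u_{ij}$ from each $R_i$. Then $T_j$ does not depend on $Z_j$, and the Efron--Stein inequality gives $\Var T\le\sum_j\|T-T_j\|_2^2$. We have
\[
T-T_j=D_j\Delta_j+\frac12\sum_{i\ne j}u_{ij}^2+\frac32\sum_{i\ne j}a_iu_{ij}+\sum_{i\ne j}\sum_{k\ne i,j}u_{ik}u_{ij}.
\]
The first two terms have $L^2$ norm at most $Cn^2b^2$. For the other two we condition on~$X_j$.

The variables $a_iu_{ij}$ are then independent, with means $2(K_{ji}L_i)(X_j)$. By Eq.~\eqref{eq:op}, their sum has unconditional $L^2$ norm at most $C(n^2\kappa^2+n^{3/2}\kappa)$.

Next, $\E_i[u_{ik}u_{ij}]=2(K_{ki}w_{ij}(\cdot,X_j))(X_k)$ is centered in $X_k$ and has $L^2$ norm at most $C\kappa$. Summing over $i$, and then over $k$ by independence, gives a norm at most $Cn^{3/2}\kappa$. The remainders $u_{ik}u_{ij}-\E_i[u_{ik}u_{ij}]$ are bounded and centered in both $Z_i$ and $Z_k$. They are orthogonal for different sets $\{i,k\}$, so their sum has norm at most~$Cn$.

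Thus $\|T-T_j\|_2\le Cn^2b^2$ and $\sd T\le Cn^{5/2}b^2$. \qed

\subsection{Proofs of Prop.~\ref{pr:gen} and Corollary~\ref{co:split}}\label{app:gen}

\begin{lemma}[\textbf{Inversion}]\label{le:inv}
Let $s,\theta>0$, $t\in\R$ and $z=\sqrt n(F_n(t)-1/2)/s$. Suppose that
\[
|\sigma_n(t)^2/s^2-1|\le\theta(1+|z|)\qquad\text{and}\qquad\kappa_n(t)^2+1/n\le\theta s^2\sqrt n .
\]
Then $|\PP(H_n\le t)-\Phi(z)|\le C\theta$.
\end{lemma}

\begin{proof}
We may assume $\theta\le1/4$. Note that $\{H_n\le t\}=\{\hF(t)\ge1/2\}$. If $\theta(1+|z|)\le1/2$, Prop.~\ref{pr:ecdf} shows that the probability of this event is within $C\theta$ of $\Phi(zs/\sigma_n(t))$. The latter differs from $\Phi(z)$ by at most $C\theta(1+|z|)|z|e^{-z^2/3}\le C\theta$.

Otherwise $|z|\ge1/(4\theta)\ge1$. By Chebyshev's inequality, $\PP(H_n\le t)$ is within $(1+2\theta|z|)/z^2\le C\theta^2$ of $\one_{z>0}$. So is $\Phi(z)$.
\end{proof}

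\paragraph{Proof of Prop.~\ref{pr:gen}.}
With $g_{j,t}(x)=\E h_t(x,X_j)$,
\begin{equation}\label{eq:var}
\frac1n\binom n2^2\sigma_n(t)^2=\sum_{i<j}\Var h_t(X_i,X_j)+\sum_{i,j,k\text{ distinct}}\Cov\bigl(g_{j,t}(X_i),g_{k,t}(X_i)\bigr).
\end{equation}
All the random variables here lie in $[0,1]$ and increase with~$t$. Hence $\sigma_n(t)\le C$ and
\[
|\sigma_n(t)^2-\sigma_n(m)^2|\le Cn^{-2}\sum_{i<j}\E|h_t(X_i,X_j)-h_m(X_i,X_j)|\le C|F_n(t)-F_n(m)| .
\]
Apply Lemma~\ref{le:inv} with $s=\sigma_n(m)$ and $\theta=C(n^{-1/2}+|F_n(m)-1/2|)/s^2$. \qed

\paragraph{Proof of Corollary~\ref{co:split}.}
(a) We have $\sigma\le1$ and $\sup|F_n-F|\le C/n$. Eq.~\eqref{eq:var} gives $|\sigma_n(m)^2-\sigma^2|\le C/n$. We may assume that $\sigma^2\sqrt n$ exceeds a large constant. Replacing $F_n$ and $\sigma_n(m)$ by $F$ and $\sigma$ in Prop.~\ref{pr:gen} then costs at most $C/(\sigma\sqrt n)+C/(\sigma^2n)$.

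(b) Let $t=m+x\sigma/(\sqrt nF'(m))$, $z=\sqrt n(F(t)-1/2)/\sigma$ and $x_0=\sqrt n/(2L)$. For $|x|\le x_0$ we have $|z-x|\le Lx^2/\sqrt n\le|x|/2$. For $|x|>x_0$, monotonicity shows that $z$ has the sign of $x$ and $|z|\ge x_0/2$. In both cases $|\Phi(z)-\Phi(x)|\le CL/\sqrt n$.

(c) Let $f\in L^2$ be the density of $\alpha P+(1-\alpha)Q$, and let $r=\sqrt m>0$. The function $g$ is the convolution of $f$ with the indicator of a ball. It belongs to $W^{1,2}(\R^d)$, with
\[
\nabla g(x)=-\frac1r\int_{|z|=r}f(x-z)\,z\,dS(z).
\]
The gradient of a Sobolev function vanishes almost everywhere on each level set. So if $\sigma=0$, then $f\nabla g=0$ almost everywhere. Integrate this against $J(x)=x/\sqrt{1+|x|^2}$ and symmetrize by $(x,z)\mapsto(x-z,-z)$. We obtain
\[
\int_{|z|=r}\int f(x)f(x-z)\,\langle J(x)-J(x-z),z\rangle\,dx\,dS(z)=0 .
\]
The inner product is positive, because $J$ is the gradient of a strictly convex function. Hence $\int_{|z|=r}\int f(x)f(x-z)\,dx\,dS(z)=0$. The inner integral is continuous in $z$, so this double integral equals $2rF'(m)$. \qed

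\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We use the normalization of Appendix~\ref{app:facts} and the lemmas of Appendix~\ref{app:lemmas}. The function $F_n$ is continuous, so $F_n(m)=1/2$.

\paragraph{Step 1: The linear projection.}
Apply Lemma~\ref{le:lower} with $\alpha'=(\alpha n-1)/(n-1)\ge1/3$. We claim that $\zeta\ge c\omega$. Lemma~\ref{le:upper} gives $\zeta_P,\zeta_Q\le C\omega$, so
\[
\omega\le C(\zeta+\lambda),\qquad\lambda\le C(\zeta+\omega^2)\le C(\zeta+\lambda^2).
\]
This proves the claim if $\lambda\le c_1$, for a small constant~$c_1$.

Suppose that $\lambda>c_1$. Then $\lambda^2/\tr\Sigma^2>c_1^2$. If $c_*\le c_1^2$, Eq.~\eqref{eq:alt} forces $\TV(P,Q)\le c_*$. Lemma~\ref{le:lower} also applies to the pair $(P,P)$ at the same level~$m$. It gives $\lambda\le C\zeta_P$, so $\zeta_P\ge c_2$ for a constant $c_2$. Since $|\bar g-g^P|\le\TV(P,Q)$, we get $\zeta\ge c_2-c_*$. The choice $c_*=\min(c_1^2,c_2/2)$ proves the claim.

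\paragraph{Step 2: The variance.}
In Eq.~\eqref{eq:hoef} at $t=m$, we have $\Var L_i(X_i)=(n-1)^2\zeta^2$ for $i\le\alpha n$. By Lemma~\ref{le:upper}, $\Var L_i(X_i)\le Cn^2\omega^2$ for all $i$, and $\eps/2-C\omega^2\le\Var w_{ij}(X_i,X_j)\le1/4$. By orthogonality,
\[
c\omega^2+\frac cn\bigl(\eps/2-C\omega^2\bigr)_+\le\sigma_n^2\le C\Bigl(\omega^2+\frac1n\Bigr).
\]
Hence $\sigma_n^2\asymp\omega^2+1/n$.

\paragraph{Step 3: Proof of Eq.~\eqref{eq:main}.}
Let $t\in I$ and $z=\sqrt n(F_n(t)-1/2)/\sigma_n$. Between $m$ and $t$, a covariance in Eq.~\eqref{eq:var} changes by
\[
\Cov(g_{j,t}-g_{j,m},\,g_{k,t})+\Cov(g_{j,m},\,g_{k,t}-g_{k,m}),
\]
with all functions evaluated at $X_i$. By H\"older's inequality with exponents $4/3$ and $4$, and Lemmas~\ref{le:upper} and~\ref{le:incr}, this is at most $C\omega|t-m|$ in absolute value. With Eq.~\eqref{eq:slope}, we obtain
\[
|\sigma_n(t)^2-\sigma_n^2|\le C(\omega+1/n)\,|F_n(t)-1/2|\le C\sigma_n^2|z|/\sqrt n .
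\]
Also $\kappa_n(t)^2+1/n\le C\sigma_n^2$. So Lemma~\ref{le:inv} applies with $s=\sigma_n$ and $\theta=C/\sqrt n$.

For $t\notin I$, Eq.~\eqref{eq:slope} gives $|F_n(t)-1/2|\ge c$. Since $\sigma_n(\cdot)\le C$, Chebyshev's inequality shows that $\PP(H_n\le t)$ and $\Phi(z)$ are both within $C/n$ of $\one_{z>0}$.

\paragraph{Step 4: Linearization.}
By Lemma~\ref{le:diff} and Eq.~\eqref{eq:slope}, $F_n'(m)$ exists and $F_n'(m)\asymp1$. Undoing the normalization gives Eq.~\eqref{eq:order}. In normalized units $\tau_n\le C/\sqrt n$, so
\[
\left|\frac{\sqrt n\,(F_n(m+x\tau_n)-1/2)}{\sigma_n}-x\right|\le C|x|\,\rho\bigl(C|x|/\sqrt n\bigr).
\]
The right-hand side depends only on $\eps$, $n$ and $x$, and it tends to zero uniformly for bounded~$x$. Eq.~\eqref{eq:main} and monotonicity in $x$ now give Eq.~\eqref{eq:clt}.

The last assertion of the theorem follows because $\eps$ is universal when $\TV(P,Q)\le1/10$. \qed

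\section{Technical lemmas}\label{app:lemmas}

Throughout this section, Assumption~\ref{as:lc} holds and we use the notation of Appendix~\ref{app:facts}. We do not assume Eq.~\eqref{eq:alt}. The only property of the level $m$ that we use is Assumption~\ref{as:lc}(ii).

Given $\gamma\in\R$, we set
\[
q(x)=|x|^2-\gamma,\qquad\tilde g_t(x)=g_{t+q(x)}(x).
\]
This change of level cancels the term $|x|^2$ in $|x-V|^2$.

\begin{lemma}[\textbf{Upper bounds on the projections}]\label{le:upper}\leavevmode
\begin{itemize}
\item[(i)] If $t\in I$, $|\phi|\le1$ and $f(x)=\E[\phi(V)h_t(x,V)]$, then $\|f(U)-\E f(U)\|_4\le C\omega$.
\item[(ii)] If $t\in\R$, $b\in(0,1)$ and $\PP(\tilde g_{t-b}(U)\ge b)\ge b$, then $\sd\tilde g_t(U)\le C_b\sqrt{\lambda\omega}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x,t,b$ with $g_{t-b}(x)\ge b$, and let $D=|x-V|^2$. Let $\ell$ be affine with $\|\ell(V)\|_2=1$. The functions $M_\pm(s)=\E[e^{\pm c\ell(V)}\one_{D\le s}]$ are log-concave, and they are at most $2$ by (F3). The Cauchy--Schwarz inequality gives $M_\pm(t-b)\ge b^2/2$. Hence
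\[
\E\bigl[e^{c|\ell(V)|}\one_{|D-t|\le r}\bigr]\le C_br\qquad(r>0).
\]
This follows from Eq.~\eqref{eq:up} for $r\le b/2$ and is trivial for larger $r$. Summing over the events $k-1\le|\ell(V)|<k$, we get $\PP(|D-t|\le\delta|\ell(V)|)\le C_b\delta$ for all $\delta>0$.

If $h_t(x,V)\ne h_{t'}(x',V)$, then $|D-t|$ is at most the absolute value of $(D-t)-(|x'-V|^2-t')$, which is affine in~$V$. By Eq.~\eqref{eq:mom}, for all $x'$ and $t'$,
\begin{equation}\label{eq:strip}
\E|h_t(x,V)-h_{t'}(x',V)|\le C_b\Bigl(\bigl|(t-|x|^2)-(t'-|x'|^2)\bigr|+\sqrt\lambda\,|x-x'|\Bigr).
\end{equation}

Next we note a consequence of Eq.~\eqref{eq:lip}. Suppose that $\PP(U\in A)\ge b/2$, and that a function $f$ satisfies $|f(x')-f(x)|\le L|x-x'|+e(x')$ for all $x\in A$ and all~$x'$. Let $\mu$ be a median of $f(U)$ given $U\in A$, and let $A_\pm=A\cap\{\pm(f-\mu)\ge0\}$. Then
\[
|f(x')-\mu|\le L\dist(x',A_+)+L\dist(x',A_-)+e(x').
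\]
Each distance function is $1$-Lipschitz and vanishes at $U$ with probability at least $b/4$. Its mean is thus at most $C_b$ times its standard deviation. By Eq.~\eqref{eq:lip},
\begin{equation}\label{eq:conc}
\|f(U)-\E f(U)\|_4\le C_bL\sqrt\beta+2\|e(U)\|_4 .
\end{equation}

For (i), take $b=a$, $\gamma=\E|X|^2$ and $A=\{g_{t-a}\ge a,\ |q|\le C\omega\}$. By Eqs.~\eqref{eq:mom} and~\eqref{eq:slope}, $\PP(U\in A)\ge a/2$. Eq.~\eqref{eq:strip} with $t'=t$ allows $L=C\sqrt\lambda$ and $e=C(|q|+\omega)$. We conclude by Eq.~\eqref{eq:conc}, since $\lambda\le C\beta\le C\omega$.

For (ii), take $A=\{\tilde g_{t-b}\ge b\}$ and use Eq.~\eqref{eq:strip} at the levels $t+q(x)$ and $t+q(x')$. This allows $L=C_b\sqrt\lambda$ and $e=0$.
\end{proof}

\begin{lemma}[\textbf{Increments in the level}]\label{le:incr}
For $t<t'$ in $I$,
\[
\E\bigl[\sqrt{g_{t'}(U)}-\sqrt{g_t(U)}\bigr]\le C(t'-t),\qquad\|g_{t'}(U)-g_t(U)\|_{4/3}\le C(t'-t).
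\]
\end{lemma}

\begin{proof}
The function $t\mapsto\E\sqrt{g_t(U)}$ is log-concave by (F1), and it is at least $\eps/2$ at $m-2a$. Eq.~\eqref{eq:up} gives the first bound.

The function $\Delta$ is $C\sqrt\lambda$-Lipschitz. By Eqs.~\eqref{eq:mom} and~\eqref{eq:lip},
\[
\|\Delta(U)-\E\Delta(U)\|_4\le C\beta\le C\inf\Delta .
\]
As $\E\Delta(U)^2\ge c$, this implies $\E\Delta(U)\ge c$. Moreover $\E\Delta(U)/\Delta(U)\le1+|\Delta(U)-\E\Delta(U)|/\inf\Delta$. Hence $\|1/\Delta(U)\|_4\le C$.

For fixed $x$, the map $t\mapsto g_t(x)$ is continuous, monotone and log-concave, hence absolutely continuous. Let $\dot g_t(x)$ be its right derivative where $g_t(x)>0$. Elsewhere we set $\dot g_t$ and $\dot g_t/\sqrt{g_t}$ to zero. If $g_s(x)=g_t(x)/2>0$, then (F2) gives $t-s\ge cg_t(x)^2\Delta(x)$. Log-concavity then gives $\dot g_t\le g_t\log2/(t-s)\le C/(g_t\Delta)$. Therefore
\[
\dot g_t\le C\bigl(\dot g_t/\sqrt{g_t}\bigr)^{2/3}\Delta^{-1/3}.
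\]
By the first bound and Fatou's lemma, $\E[\dot g_t(U)/\sqrt{g_t(U)}]\le C$ in the interior of~$I$. H\"older's inequality with $\frac23+\frac1{12}=\frac34$ gives $\|\dot g_t(U)\|_{4/3}\le C$. It remains to integrate in~$t$.
\end{proof}

\begin{lemma}[\textbf{Lower bounds on the projection}]\label{le:lower}
Let $g^P$ and $g^Q$ be the function $g_m$ for $V\sim P$ and $V\sim Q$. Let $\bar g=\alpha'g^P+(1-\alpha')g^Q$ with $\alpha'\in[1/3,1]$. Let $\zeta,\zeta_P,\zeta_Q$ be the standard deviations of $\bar g(X),g^P(X),g^Q(X)$. Then
\[
\omega\le C(\zeta+\lambda)\qquad\text{and}\qquad\lambda\le C(\zeta+\zeta_P^2+\zeta_Q^2).
\]
\end{lemma}

\begin{proof}
In this proof $\Delta$ refers to $V\sim P$. Step~1 proves the first inequality, and Steps~2 and~3 prove the second.

\emph{Step 1: The effect of the norm.}
The Hoeffding decomposition gives $2\zeta_P^2\le\Var h_m(X,X')$. Hence
\[
\E[g^P(X)(1-g^P(X))]=\Var h_m(X,X')-\zeta_P^2\ge\eps/4 .
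\]
So $\{\eps/8\le g^P\le1-\eps/8\}$ has $P$-measure at least $\eps/2$. Its intersection $B$ with $\{\Delta\le C\}$ has measure at least $\eps/4$.

Let $\gamma$ be the quantile of $|X|^2$ of order $\min(a/2,\eps/16)$. By (F2), $B\cap\{q\ge c\omega\}$ has measure at least $\eps/8$ for small~$c$. For $x\in B$, Chebyshev's inequality gives a constant $R$ with $\PP(|x-X|^2\le m+R)\ge1-\eps/16$. By Eq.~\eqref{eq:low}, $\tilde g^P_m-g^P\ge c\omega$ on $B\cap\{q\ge c\omega\}$.

Thus the function $\alpha'\tilde g_m^P+(1-\alpha')\tilde g_m^Q-\bar g$ is at least $c\omega$ on that set, and it is nonpositive on $\{q\le0\}$. Its standard deviation under $P$ is therefore at least $c\omega$.

On $\{q\ge0\}$ we have $\tilde g_{m-a/2}\ge g_{m-a}$. By Eq.~\eqref{eq:slope}, Lemma~\ref{le:upper}(ii) applies with $b=a/2$ to both $\tilde g_m^P$ and $\tilde g_m^Q$. We obtain $c\omega\le\zeta+C\sqrt{\lambda\omega}$, which gives the first inequality.

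\emph{Step 2: Moving an extreme point inwards.}
Let $u$ be a unit leading eigenvector of $\Sigma$ and let $\ell(y)=\langle u,y\rangle/\sqrt\lambda$. Then $\ell(X)$ has mean $0$ and variance~$1$. Let $\eta\le\eps/16$ be a constant to be chosen, let $b$ be the $\eta$-quantile of $\ell(X)$, and let $z=\frac\eta2\sqrt\lambda\,u$. We show that, for small $\eta$,
\begin{equation}\label{eq:gain}
g^P(x+z)\ge g^P(x)+\frac{c\eta\lambda}{\Delta(x)}\quad\text{whenever }\ \ell(x)\le b-\frac\eta2\ \text{ and }\ \frac\eps2\le g^P(x)\le1-\frac\eps2 .
\end{equation}
The constants in this step do not depend on~$\eta$.

Fix such an $x$ and write $D=|x-X|^2$, $\Delta=\Delta(x)$ and $\xi=\ell(X)$. Expanding the square gives $|x+z-X|^2\le D-\eta\lambda(\xi-b)$. Hence $g^P(x+z)-g^P(x)\ge p_+-p_-$, where
\[
p_+=\PP\bigl(\xi\ge b+\tfrac\eps{16},\ m<D\le m+\tfrac\eps{16}\eta\lambda\bigr),\qquad p_-=\PP\bigl(m-\eta\lambda(b-\xi)<D\le m\bigr).
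\]

We first bound $p_+$. By (F3), $\PP(\xi<b+\eps/16)\le\eps/8$. The log-concave function $M(s)=\PP(\xi\ge b+\eps/16,\,D\le s)$ thus satisfies $3\eps/8\le M(m)\le1-\eps/2$. For $R=C\Delta$, Chebyshev's inequality gives $M(m+R)\ge1-\eps/4$. We may take $R\ge\lambda$, by Eq.~\eqref{eq:lip}. Eq.~\eqref{eq:low} yields $p_+\ge c\eta\lambda/\Delta$.

We now bound $p_-$. Let $\theta>0$ be the logarithmic derivative at $b$ of the distribution function of~$\xi$. By log-concavity, $\PP(\xi\le b+s)\le\eta e^{\theta s}$ for all real~$s$. Taking $s=2-b$ shows that $K:=\theta(|b|+2)\ge1$.

Let $W=e^{\theta(b-\xi)/2}$. Then $\PP(W>r)\le\eta/r^2$, so $\E W\le2\sqrt\eta$. By (F2) and Chebyshev's inequality, $\PP(D\le m-c\Delta,\ \xi\le C)\ge\eps/8$. Hence $\E[W\one_{D\le m-c\Delta}]\ge ce^{-CK}$. It follows that
\[
\E\bigl[W\one_{m-r<D\le m}\bigr]\le C\sqrt\eta\,Kr/\Delta\qquad(r>0).
\]
This is Eq.~\eqref{eq:up} for $r\le c\Delta/2$, and it follows from $K\ge1$ for larger~$r$. Summing over the events $k-1<\theta(b-\xi)\le k$, we find
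\[
p_-\le\sum_{k\ge1}e^{-(k-1)/2}\,C\sqrt\eta\,K\,\frac{\eta\lambda k}{\theta\Delta}\le C\sqrt\eta\,(|b|+2)\,\frac{\eta\lambda}\Delta\,.
\]
By (F3), $|b|\le C\log(1/\eta)$. So $p_-\le p_+/2$ for small $\eta$, which proves Eq.~\eqref{eq:gain}. We now fix $\eta$, depending only on~$\eps$.

\emph{Step 3: Midpoints.}
Since $\lambda\le1$, we may assume that $\zeta_P$ and $\zeta_Q$ are below a small constant. Let $A_+$ be the closed set of points $x$ such that $\ell(x)\le b-\eta/2$, $\Delta(x)\le C$, and each of $\bar g,g^P,g^Q$ is within $C$ standard deviations of its mean under~$P$. By (F3), $\PP(\ell(X)\le b-\eta/2)\ge\eta/2$. So $P(A_+)\ge\eta/4$ for large~$C$. On $A_+$, both $g^P$ and $g^Q$ lie in $[\eps/2,1-\eps/2]$. Define $A_-$ in the same way with $-u$ in place of~$u$.

Let $x\in A_+$, $x'\in A_-$ and $y=(x+x')/2$. The point $y$ is also the midpoint of $x+z$ and $x'-z$. Log-concavity and Eq.~\eqref{eq:gain} give
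\[
g^P(y)\ge\sqrt{g^P(x+z)\,g^P(x'-z)}\ge\sqrt{g^P(x)g^P(x')}+c\lambda,\qquad g^Q(y)\ge\sqrt{g^Q(x)g^Q(x')}\,.
\]
For $r,s\ge\eps/2$ we have $\sqrt{rs}\ge(r+s)/2-C(r-s)^2$. Therefore
\[
\bar g(y)\ge\E\bar g(X)+c\lambda-C(\zeta+\zeta_P^2+\zeta_Q^2).
\]
By (F1), the set of these midpoints has $P$-measure at least $\eta/4$. By Chebyshev's inequality, one of them satisfies $\bar g(y)\le\E\bar g(X)+C\zeta$. The second inequality follows.
\end{proof}

\begin{lemma}[\textbf{Uniform differentiability}]\label{le:diff}
$G$ is differentiable at $m$. There is a nondecreasing function $\rho$, depending only on $\eps$, such that $\rho(0+)=0$ and
\[
|G(m+s)-G(m)-sG'(m)|\le|s|\,\rho(|s|)\qquad(s\in\R).
\]
\end{lemma}

\begin{proof}
Take any sequence of normalized configurations $(d,P,Q,m)$ with the same~$\eps$. We omit the index and pass to subsequences freely. The variables $|U-V|^2-m$ have bounded second moments and variances bounded below. By (F2), we may assume that $G(m+\cdot)$ converges uniformly to a continuous distribution function~$\Gamma$. It is a log-concave function, with $\Gamma(-a)>0$ and $\Gamma(0)<1$.

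It suffices to prove that $\Gamma$ is differentiable at~$0$. Indeed, concavity of $\log G$ then forces the one-sided derivatives of $G(m+\cdot)$, at any points tending to $0$, to converge to $\Gamma'(0)$. As the sequence was arbitrary, the oscillation of these derivatives on $[-\delta,\delta]$ tends to zero with $\delta$, uniformly over all configurations. This gives the lemma. We may assume that either $\lambda\to0$ or $\lambda$ is bounded below.

\emph{Case 1: $\lambda\to0$.}
Take $\gamma=\E|X|^2$. Then $s\mapsto\E\tilde g_{m+s}(U)$ is the distribution function of $|U-V|^2-q(U)-m$. This quadratic polynomial has bounded second moment, and variance at least $\E\Delta(U)^2\ge c$. So we may assume uniform convergence to a continuous distribution function~$\Gamma_1$. We may also assume that $q(U)$ converges in law, with limiting distribution function~$\Gamma_2$.

If $\Gamma_1(s)>0$, choose $b$ with $\Gamma_1(s-b)>2b$. Lemma~\ref{le:upper}(ii) then shows that $\tilde g_{m+s}(U)\to\Gamma_1(s)$ in probability. If $\Gamma_1(s)=0$, this follows from Markov's inequality. By monotonicity and the continuity of $\Gamma_1$,
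\begin{equation}\label{eq:unif}
\sup_s|\tilde g_{m+s}(U)-\Gamma_1(s)|\to0\quad\text{in probability.}
\end{equation}
Thus $\Gamma_1$ is a log-concave function. Since $G(m+s)=\E\tilde g_{m+s-q(U)}(U)$, the law $\Gamma$ is the convolution of the laws $\Gamma_1$ and~$\Gamma_2$.

Suppose that $\omega\to0$. Then $q(U)$ and $q(V)$ tend to zero in probability, and $\Gamma=\Gamma_1$. For fixed $x$, $\tilde g_{m+\cdot}(x)$ is the distribution function of $q(V)$ plus an affine function of~$V$. By Eq.~\eqref{eq:unif}, $\Gamma$ is a weak limit of log-concave laws. It has no atom, so it has a log-concave density. This density is continuous in the interior of its support, which contains~$0$.

Suppose instead that $\omega$ is bounded below. By (F1) and (F2), $\Gamma_2$ is also a continuous log-concave function. Since $\Gamma(-a)>0$, there are $s_1,s_2$ with $s_1+s_2<0$ and $\Gamma_i(s_i)>0$. Each $\Gamma_i$ has a density, which is bounded on $[s_i,\infty)$ by Eq.~\eqref{eq:up}. Split each density at~$s_i$. The convolution of the two left parts vanishes near~$0$. The other three terms are convolutions of an integrable function with a bounded one, so they are continuous. Hence $\Gamma$ has a continuous density near~$0$.

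\emph{Case 2: $\lambda$ is bounded below.}
Constants may now depend on this lower bound. For small $\eta$ and $0<\delta\le\eta^2/2$, set $\Lambda=2g_m-g_{m+\delta}-g_{m-\delta}$. We shall prove that
\begin{equation}\label{eq:kink}
\E\Lambda(U)\le C\eta^{1/4}\delta+C_\eta\,\delta^{3/2}\log(1/\delta).
\end{equation}
Pass to the limit along the sequence, divide by $\delta$, and let $\delta\to0$ and then $\eta\to0$. This gives $\Gamma'(0-)\le\Gamma'(0+)$. Log-concavity gives the reverse inequality, so Eq.~\eqref{eq:kink} is enough.

Let $\ell(x)=\langle u,x-\E U\rangle$, with $u$ a unit leading eigenvector of~$\Sigma$. Then $\sd\ell(U)\ge c$. Let $\varphi$ be continuous and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define
\[
\chi_0=\varphi(g_{m-\eta^2}/\eta)\,\varphi(|\ell|/\eta).
\]
The set $\{\chi_0<1\}$ is covered by $\{g_m\le2\eta\}$ and $B=\{g_m-g_{m-\eta^2}\ge\eta\}\cup\{|\ell|<\eta\}$. By Eq.~\eqref{eq:slope} and (F3), $\PP(U\in B)\le C\eta$. We always have $\Lambda\le g_m-g_{m-\delta}$. On $\{g_m\le2\eta\}$, the latter is at most $C\sqrt\eta\,(\sqrt{g_m}-\sqrt{g_{m-\delta}})$. The two bounds of Lemma~\ref{le:incr} therefore give
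\[
\E[\Lambda(U)(1-\chi_0(U))]\le C\eta^{1/4}\delta .
\]

It remains to show that $\E[\Lambda(U)\chi_0(U)]\le C_\eta\delta^{3/2}\log(1/\delta)$. By (F5), it suffices to bound $\int\Lambda\chi_0\,d\nu$ in this way for every log-concave law $\nu$ on a segment with $\int\ell\,d\nu=0$. To meet the hypothesis of (F5), we condition $U$ on convex bodies exhausting the interior of its support, recenter $\ell$ accordingly, and use bounded convergence. The bound below does not depend on the centering.

We may assume that $\int\chi_0\,d\nu>0$, so $\nu$ is not a point mass. Parametrize its line by the arclength $r$ from the barycenter. Then $|\ell|\le|r|$. By (F3), the density $p$ of $\nu$ satisfies $p(r)\le C/|r|$. Thus
\[
\chi:=\chi_0\,p=\chi_0\min(p,C/\eta).
\]
This is a product of three functions, each monotone on two complementary half-lines. Its supremum and its total variation are at most $C/\eta$.

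Take the infimum of $\chi$ over windows of radius $\sqrt\delta$, and average the result over windows of the same radius. We obtain a function $\tilde\chi$ with
\[
0\le\tilde\chi\le\chi,\qquad|\tilde\chi'|\le C_\eta/\sqrt\delta,\qquad\int(\chi-\tilde\chi)\,dr\le C_\eta\sqrt\delta .
\]
Where $\chi>0$ we have $g_{m-\eta^2}\ge\eta/2$, so $|\Lambda|\le C_\eta\delta$ by Eq.~\eqref{eq:up}. Replacing $\chi$ by $\tilde\chi$ in $\int\Lambda\chi\,dr$ thus costs at most $C_\eta\delta^{3/2}$.

Along the line, $|x-V|^2=D_0+(r-r_0)^2$, where $r_0$ depends on $V$ and $D_0$ is the squared distance from $V$ to the line. Put $\Theta(s)=\int_{(r-r_0)^2\le s}\tilde\chi\,dr$. By Fubini's theorem,
\[
\int\Lambda\tilde\chi\,dr=\E\bigl[2\Theta(m-D_0)-\Theta(m-D_0+\delta)-\Theta(m-D_0-\delta)\bigr].
\]
We have $0\le\Theta(s)\le C_\eta\sqrt{s_+}$. On $(0,\infty)$, $\Theta'$ is locally Lipschitz, with $|\Theta''(s)|\le C_\eta(s^{-3/2}+\delta^{-1/2}s^{-1})$. Using the first bound for $s\le2\delta$ and the second for $s>2\delta$,
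\[
|2\Theta(s)-\Theta(s+\delta)-\Theta(s-\delta)|\le\frac{C_\eta\,\delta^{3/2}}{|s|+\delta}\qquad(s\in\R).
\]

Finally, $D_0$ is a convex function of $V$. The line contains a point where $\chi_0>0$, so $\PP(D_0\le m-\eta^2)\ge\eta/2$. By Eq.~\eqref{eq:up}, $\PP(|D_0-m|\le s)\le C_\eta s$ for all $s>0$. Hence $\E[(|D_0-m|+\delta)^{-1}]\le C_\eta\log(1/\delta)$, and Eq.~\eqref{eq:kink} follows.
\end{proof}

\end{document}
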